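# Admissibility and Recurrence on $\mathbb Z_+^p$ for Poisson Estimators with Controlled Increments

Claude

*Autonomous unpublished manuscript*

**Summary.** Johnstone (1986) attached a birth-death chain on $\mathbb Z_+^p$ to each generalized Bayes estimator $d$ of $p$ Poisson means. He showed, under side conditions, that admissibility for normalized quadratic loss is equivalent to recurrence. For estimators whose $i$th component vanishes exactly when $x_i=0$, we prove the equivalence under one local condition: $d_i(x+e_i)-d_i(x)\le M\min\{1,d_i(x)\}$ for $x_i\ge1$. The prior need not have full support, the risk may be unbounded, and the estimates may approach zero. Bounded increments alone do not suffice: for $p=2$ we construct a recurrent but inadmissible estimator with $d(x)-x$ bounded. For unweighted squared error and stepwise Bayes rules with the same pattern of zeros, admissibility implies recurrence of $2^p-1$ chains, and we prove the converse for prior densities with suitably bounded logarithmic derivatives. We also show that Johnstone's series condition for simplex symmetric rules under squared error is necessary, which he left open.

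## § 1. Introduction

Let $X_1,\dots,X_p$ be independent Poisson variables with unknown means $\lambda_i>0$. Their joint density is $p_\lambda(x)=e^{-\Lambda}\lambda^x/x!$, where $\Lambda=\sum\lambda_i$. Unless stated otherwise, the loss is $L_{-1}(d,\lambda)=\sum\lambda_i^{-1}(d_i-\lambda_i)^2$, and $R(\lambda,d)$ is the risk. An estimator is *admissible* if no other has risk everywhere as small and somewhere smaller.

For a normal mean, Brown (1971) proved that a generalized Bayes estimator of bounded risk is admissible exactly when an associated diffusion is recurrent. Srinivasan (1981) extended this theory, and Johnstone (2019) reviews it. The Poisson version is due to Johnstone (1984) for $p=1$ and to Johnstone (1986, referred to as *J*) for general $p$.

Other work on the Poisson problem treats symmetric estimators (Clevenson and Zidek, 1975; Stoltenberg and Hjort, 2019) or gives sufficient conditions for smooth priors (Brown and Hwang, 1982). Eaton (1992) and Hobert and Robert (1999) use a different chain, whose recurrence yields almost admissible estimates of bounded functions of $\lambda$. This paper asks how much of the hypothesis in *J* is needed, and what can be proved for unweighted squared error.

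**Outline of Results.** As in the main theorems of *J*, we consider estimators with

$$d_i(x)=0\iff x_i=0. \tag{1.1}$$

A *prior* is a measure $P$ on $[0,\infty)^p$ whose marginal $\pi(y)=\int p_\lambda(y)P(d\lambda)$ is positive and finite on $\mathbb Z_+^p$. Put

$$m_i(y)=E[\lambda_i\mid y]=(y_i+1)\frac{\pi(y+e_i)}{\pi(y)} .$$

Define $d_{P,i}(x)=m_i(x-e_i)$ for $x_i\ge1$, and $d_{P,i}(x)=0$ otherwise. Every admissible estimator satisfying (1.1) equals $d_P$ for some prior (Brown and Farrell, 1985; *J*, Proposition 1.1). The *chain of $d_P$* crosses the edge $\{y,y+e_i\}$, in either direction, at rate

$$a_i(y)=\pi(y+e_i)\,m_i(y).$$

Theorem 1.2 of *J* derives recurrence from admissibility when $P$ has full support. An explicit dominating rule removes that restriction.

**1.1. Theorem.** *For any prior $P$, if the chain of $d_P$ is transient, then $d_P$ is inadmissible.*

The harder direction, Theorem 1.3 of *J*, rests on its *Assumption A*. This requires that $d_P$ be Lipschitz, and that

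a) $|d_{P,i}(x)-g_i(x_i)|\le M(x_i\vee1)^{1/2}$, for some increasing Lipschitz $g_i$ with $g_i(k)\le k+Mk^{1/2}$;

b) $d_{P,i}$ is bounded away from zero on $\{x_i=1\}$.

We replace all of this by the following.

**Assumption B.** *There is an $M\ge 1$ such that, for every $i$ and every $x$ with $x_i\ge1$,*

$$d_i(x+e_i)-d_i(x)\le M\min\{1,d_i(x)\}.$$

**1.2. Theorem.** *An estimator satisfying (1.1) and Assumption B is admissible if and only if it equals $d_P$ for a prior whose chain is recurrent.*

Assumption B concerns only the dependence of $d_i$ on its own count. It follows from Assumption A, from bounded risk together with b), and from log-concavity of the prior in the coordinates $\sqrt{\lambda_i}$ (Proposition 7.1). The last class contains estimators that violate b). It also contains estimators that pull the counts towards one another, violate a), and have unbounded risk.

Some hypothesis is needed even for $p=1$ (Johnstone, 1984, § 7). The next result shows that $\min\{1,d_i(x)\}$ cannot be replaced by $1$.

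**1.3. Theorem.** *For $p=2$ there is a prior of full support such that $d_P(x)-x$ is bounded and the chain of $d_P$ is recurrent, but $d_P$ is inadmissible.*

This estimator has bounded risk and satisfies every part of Assumption A except b). So Brown's bounded risk theorem, transcribed literally to the Poisson chain, is false.

Now take $L_0(d,\lambda)=\sum(d_i-\lambda_i)^2$, for which *J* has partial results (Remarks 2.4 and 4.4). For nonempty $S\subset\{1,\dots,p\}$, write the sample points with support $S$ as $1_S+y$, $y\in\mathbb Z_+^S$. Call $d$ *stepwise Bayes* if it satisfies (1.1) and, for each such $S$, there is a prior $P_S$ on $[0,\infty)^S$ with

$$d_i(1_S+y)=m_i^S(y),\qquad i\in S.$$

This is the form that arises in the complete class theorem of Brown and Farrell. The chain of the face $S$ has rates $\pi^S(y)\,m^S_i(y)^2/\prod_{j\in S}(y_j+1)$.

**1.4. Theorem.** *Let $d$ be stepwise Bayes. If $d$ is admissible for $L_0$, then all $2^p-1$ face chains are recurrent. The converse holds if each $P_S$ has a positive $C^1$ density $\rho_S$ on $(0,\infty)^S$ such that, for some $\varepsilon>0$ and $M<\infty$,*

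$$-1+\varepsilon\le\lambda_i\,\partial_i\log\rho_S\le M,\qquad i\in S. \tag{1.2}$$

Finally, let $G$ be a measure on $[0,\infty)$ with $g_z=\int e^{-\Lambda}\Lambda^zG(d\Lambda)\in(0,\infty)$ for $z\ge1$. The corresponding simplex symmetric rule is $d(x)=(g_{z+1}/g_z)\,x/z$, where $z=\sum x_i$ and $d(0)=0$. Put $\tilde b_z=g_z^2/\{g_{z-1}(z-1)!\}$.

**1.5. Theorem.** *If this rule is admissible for $L_0$, then $\sum_{z\ge2}1/(\tilde b_z\log^{p-1}z)=\infty$.*

Remark 4.4 of *J* gives this divergence as a sufficient condition, under growth restrictions, and asks about its necessity.

Section 2 proves Theorem 1.1, and Sections 3 and 4 prove Theorem 1.2. The counterexample is in § 5, squared error in § 6, and applications in § 7. We do not claim that Assumption B is necessary, and we do not treat the estimators of *J*, § 5.7, which violate (1.1).

## § 2. Risk Differences and the Energy Condition

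One formulation will serve for both losses. Given weights $0<\omega_i(y)\le1$, put

$$r(\lambda,\delta)=\sum_{i,y}\omega_i(y)p_\lambda(y)(\delta_i(y)-\lambda_i)^2,\qquad a_i(y)=\omega_i(y)\pi(y)m_i(y)^2. \tag{2.1}$$

For $L_{-1}$ we take $\omega_i(y)=1/(y_i+1)$, which gives the rates of § 1. If $d_i$ vanishes on $\{x_i=0\}$ and $\delta_i(y)=d_i(y+e_i)$, then

$$R(\lambda,d)=r(\lambda,\delta)+\sum_i\lambda_ie^{-\lambda_i}. \tag{2.2}$$

The estimator $d_P$ corresponds to $\delta=m$.

Write $D_iu(y)=u(y+e_i)-u(y)$ and $\mathcal E(u)=\sum_{i,y}a_i(y)(D_iu(y))^2$. We use two standard criteria (Griffeath and Liggett, 1982; Lyons, 1983; *J*, § 3).

- The chain is recurrent if and only if there are finitely supported $u_n$, with values in $[0,1]$, such that $u_n\to1$ pointwise and $\mathcal E(u_n)\to0$.
- It is transient if there is a unit flow $F$ from one site to infinity with $\sum F^2/a<\infty$.

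Let $\delta_i=m_i(1+\phi_i)$, and suppose that $r(\lambda,m)$ and $r(\lambda,\delta)$ are finite. Expand the square and use $\lambda_ip_\lambda(y)=(y_i+1)p_\lambda(y+e_i)$. This gives the usual unbiased risk identity (cf. Hwang, 1982):

$$r(\lambda,\delta)-r(\lambda,m)=\sum_x\frac{p_\lambda(x)}{\pi(x)}U(x),\qquad U(x)=\sum_i\big[(a_i\phi_i^2+2a_i\phi_i)(x)-2(a_i\phi_i)(x-e_i)\big]. \tag{2.3}$$

Terms with $x-e_i\notin\mathbb Z_+^p$ are omitted. All the series converge absolutely, by the Cauchy–Schwarz inequality.

**2.1. Lemma.** *Suppose that the chain with rates (2.1) is transient. Let $v(y)$ be the probability that, started at $y$, it never visits $0$. Then $\delta_i=m_i\{1-\frac12D_i(v^2)\}$ satisfies $r(\lambda,\delta)<r(\lambda,m)$ at every $\lambda\in(0,\infty)^p$ where $r(\lambda,m)$ is finite.*

*Proof.* Here $|\phi_i|\le|D_iv|\le1$, so (2.3) applies. Write $a_{xy}$ for the rate between neighbours. Since $v(0)=0$ and $v$ is harmonic elsewhere, the part of $U(x)$ that is linear in $\phi$ equals

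$$-\sum_{y\sim x}a_{xy}\big(v(y)^2-v(x)^2\big)=-\sum_{y\sim x}a_{xy}\big(v(y)-v(x)\big)^2 .$$

Hence $U(x)\le-\sum_i\big(a_i(D_iv)^2\big)(x-e_i)$. This is negative somewhere, because $v$ is not constant. □

*Proof of Theorem 1.1.* If the risk of $d_P$ is finite somewhere, apply Lemma 2.1 and (2.2). Otherwise $d(x)=x$ dominates it. □

For the converse we use the method of Blyth (1951) with priors $f^2P$, as Brown and Johnstone did. With $0/0=0$, let

$$\Delta(f)=\sum_{i,y}\omega_i(y)\pi(y)\frac{\operatorname{Cov}(\lambda_i,f^2\mid y)^2}{E[f^2\mid y]} .$$

**2.2. Lemma.** *Let $m$ have polynomial growth. Suppose that $f_n:[0,\infty)^p\to[0,1]$ are measurable, $f_n\to1$ pointwise, $\int f_n^2\,r(\lambda,m)\,dP<\infty$, and $\Delta(f_n)\to0$. If $r(\cdot,\delta)\le r(\cdot,m)$ on $(0,\infty)^p$, then $\delta=m$.*

*Proof.* The function $r(\cdot,m)$ is continuous on $[0,\infty)^p$, so Fatou's lemma extends the inequality to the boundary. Put $\gamma=\delta-m$ and $N_n^2=\sum_{i,y}\omega_i\pi\gamma_i^2E[f_n^2\mid y]$. This is finite, since both rules have finite integrated risk under $f_n^2P$. Integrating the inequality gives

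$$N_n^2\le2\sum_{i,y}\omega_i\pi\gamma_i\operatorname{Cov}(\lambda_i,f_n^2\mid y)\le2N_n\Delta(f_n)^{1/2}.$$

Thus $N_n\to0$. As $E[f_n^2\mid y]\to1$, we get $\gamma=0$. □

The covariances are estimated as in *J*, (5.14)–(5.15). If $EZ=0$ and $c$ is any constant, then

$$(E\,Zf^2)^2\le8\,Ef^2\;E\big[(Z^2+EZ^2)(f-c)^2\big]. \tag{2.4}$$

Indeed $EZf^2=E[Z(f-Ef)(f+Ef)]$. In $L^2$ norms, $\|f+Ef\|\le2\|f\|$ and $\|Z(f-Ef)\|\le\|Z(f-c)\|+\|Z\|\,\|f-c\|$.

## § 3. Comparison of Energies

In this section and the next, $\omega_i=1/(y_i+1)$ and $d_P$ satisfies Assumption B. Constants $C$ depend only on $M$ and $p$, unless stated otherwise.

The Poincaré inequality of § 4 produces rates that are too large in two places: where $m_i$ is near zero, and where $m_i$ is much larger than $y_i+1$. Proposition 3.2 deals with the first and Lemma 3.3 with the second.

The posterior at $y+e_l$ is the posterior at $y$ reweighted by $\lambda_l/m_l(y)$. Therefore $\operatorname{Cov}(\lambda_l,\lambda_j\mid y)=m_lD_lm_j$. In particular $m_j$ is nondecreasing in $y_j$, and Assumption B is equivalent to

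$$V_j(y):=\operatorname{Var}(\lambda_j\mid y)\le M\,m_j^2/(1\vee m_j). \tag{3.1}$$

The Cauchy–Schwarz inequality now controls the mixed differences:

$$|D_lm_j|\le\frac{M\,m_j}{\{(1\vee m_j)(1\vee m_l)\}^{1/2}} . \tag{3.2}$$

With $s_j=(1+m_j)^{1/2}$, it follows that

$$m_j(y+e_l)\le(1+M)m_j(y),\qquad|D_lm_j|\le2Ms_j/s_l,\qquad|D_ls_j|\le2M/s_l. \tag{3.3}$$

So $m$ has polynomial growth, and $s_j$ takes comparable values at neighbouring sites. Put $K=(1+M)^2$ and

$$\chi_j=1\wedge m_j,\qquad b_l(y)=\pi(y+e_l)s_l(y)^2,\qquad\mathcal E^*(u)=\sum_{l,y}b_l(y)(D_lu(y))^2 .$$

Note that $\mathcal E\le\mathcal E^*$ and $s_j^2\chi_j\le2m_j$.

**3.1. Lemma.** *Fix $j$ and an edge with endpoints $y$ and $x=y+e_l$.*

(i) *If $m_j<1$ at one endpoint, then $m_j\le K$ at both.*

(ii) *The endpoints can be labelled $z,z'$ so that*

$$\chi_j(z')\le2\min\{\chi_j(x),\chi_j(y)\},\qquad b_l(y)(D_l\chi_j(y))^2\le C\,\pi(z)m_j(z)^2\,1\{m_j(z)\le K\}.$$

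*Proof.* (i) If $m_j(y)<1$, use (3.3). If $m_j(x)<1$, then (3.2) gives $m_j(y)\le1+Mm_j(y)^{1/2}$.

(ii) By (i), $D_l\chi_j(y)=0$ unless $m_j\le K$ at both endpoints. By (3.2), $b_l(D_l\chi_j)^2\le2M^2\pi(x)m_j(y)^2$. If $m_j(x)\ge m_j(y)/2$, take $z=x$. Otherwise (3.2) forces $m_l(y)\le4M^2$, so that $\pi(x)\le4M^2\pi(y)$, and we take $z=y$. □

With this labelling, a function $\tilde u=(1-\chi_j)u_0+\chi_ju_1$ satisfies

$$D_l\tilde u(y)=(1-\chi_j(z'))\,D_lu_0(y)+\chi_j(z')\,D_lu_1(y)+D_l\chi_j(y)\,(u_1-u_0)(z). \tag{3.4}$$

The first and third terms vanish unless $m_j\le K$ at both endpoints.

**3.2. Proposition.** *If the chain is recurrent, there are $u_n:\mathbb Z_+^p\to[0,1]$ with $u_n\to1$ pointwise, $\sum\pi u_n^2<\infty$, and $\mathcal E^*(u_n)\to0$.*

*Proof.* Let $\mathcal E_j$ be the energy with rates $b_l$ for $l\le j$ and $a_l$ for $l>j$. Thus $\mathcal E_0=\mathcal E$ and $\mathcal E_p=\mathcal E^*$. Fix $j$, let $y^0$ be $y$ with its $j$th coordinate set to zero, and define

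$$T_ju(y)=(1-\chi_j(y))\,u(y^0)+\chi_j(y)\,u(y).$$

If $m_j(y+ne_j)\le K$, then monotonicity of $m_j$ and (3.3) give, for every $l$,

$$\pi(y+ne_j)\le\pi(y)K^n/n!,\qquad m_l(y+ne_j)\le(1+M)^nm_l(y). \tag{3.5}$$

Hence $T_j$ preserves $\ell^2(\pi)$. It also preserves the range $[0,1]$ and pointwise convergence to $1$. We show that $\mathcal E_j(T_ju)\le C\mathcal E_{j-1}(u)$, taking the terms of (3.4) in turn.

1°. The first term is zero when $l=j$. When $l\ne j$ and the term is present, (3.5) bounds the rate of $\{y,y+e_l\}$ by $\{K(1+M)\}^{y_j}/y_j!$ times the rate of $\{y^0,y^0+e_l\}$. These factors are summable over $y_j$.

2°. The second term needs comment only when $l=j$. There $b_j(y)\chi_j(z')^2\le2b_j(y)\chi_j(y)\le4a_j(y)$.

3°. By Lemma 3.1, the third term contributes at most

$$C\sum_{z:\,m_j(z)\le K}\pi(z)m_j(z)\,(u(z)-u(z^0))^2 .$$

The Cauchy–Schwarz inequality and (3.5) give

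$$(u(z)-u(z^0))^2\le\sum_{n=1}^{z_j}2^n\big(D_ju(z-ne_j)\big)^2,\qquad\pi(z)m_j(z)\le\frac{K^{n-1}(1+M)^n}{(n-1)!}\,a_j(z-ne_j).$$

Summing over $n$ bounds the contribution by $C\mathcal E(u)$.

To finish, apply $T_p\cdots T_1$ to the sequence given by recurrence. □

**3.3. Lemma.** *Let $u^{(i)}(y)=(1-\chi_i(y))u(y)+\chi_i(y)u(y+e_i)$. Then, writing $x=y+e_l$,*

$$\sum_{l,y}\frac{s_i(x)^2}{x_i+1}\,b_l(y)\,\big(D_lu^{(i)}(y)\big)^2\le C\,\mathcal E^*(u).$$

*Proof.* Use (3.4) with $j=i$. Where the first term is present, $s_i(x)^2\le1+K$. For the second term, $\chi_i(z')^2s_i(x)^2\le4m_i(x)$, and

$$\frac{m_i(x)}{x_i+1}\,b_l(y)=\pi(x+e_i)s_l(y)^2\le C\,b_l(y+e_i).$$

In the third term $(u_1-u_0)(z)=D_iu(z)$. Since $z_i\le x_i$, Lemma 3.1 bounds the coefficient of its square by $C\pi(z)m_i(z)^2/(z_i+1)=Ca_i(z)$. □

## § 4. The Admissibility Theorem

From *J* we take the idea of averaging a lattice function over a box about one standard deviation wide, and then applying a Poincaré inequality for each $\lambda$. There, the loss is bounded in terms of $x-\lambda$ and removed by shifting the Poisson density. Marginals at distant sites must then be compared, which is where growth conditions enter. Here a majorant of the loss, centred at the posterior mean, stays inside the Poincaré inequality as a weight. It reappears at the same site as the difference of $u$, and only its posterior expectation is needed.

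### 4.1. A Weighted Poincaré Inequality

Stability of Poincaré inequalities under log-Lipschitz changes of measure is a familiar theme (see Cattiaux and Guillin, 2021). We need a Poisson version that is uniform in $\lambda$.

For $\lambda\in[0,\infty)^p$ let $\sigma_j=(1+\lambda_j)^{1/2}$ and $B_j=\mathbb Z_+\cap(\lambda_j-\sigma_j,\lambda_j]$. Let $\nu_\lambda$ be the uniform distribution on $\prod B_j$, and $\nu_\lambda u$ the mean of $u$ under it.

**4.1. Lemma.** *Let $q(y)=p_\lambda(y)\prod_{j\in I}(y_j+1)^{-1}$, for some $I\subset\{1,\dots,p\}$. Let $W>0$ satisfy $|D_l\log W|\le A/\sigma_l$ for all $l$. Then, for all sites $\beta$ and all bounded $u$,*

$$\nu_\lambda(\beta)\sum_y(qW)(y)\le C\,(qW)(\beta), \tag{4.1}$$

$$\sum_y(qW)(y)\,(u(y)-\nu_\lambda u)^2\le C\sum_l\sigma_l^2\sum_y(qW)(y+e_l)\,(D_lu(y))^2, \tag{4.2}$$

*where $C$ depends only on $A$ and $p$.*

*Proof.* First let $p=1$. We have $|B|\ge c\sigma$, and Stirling's formula gives $p_\lambda\ge c/\sigma$ on $B$. The Poisson moment generating function gives $E_\lambda e^{(A+1)|X-\lambda|/\sigma}\le C$. Hence, for $q=p_\lambda$ and $\beta\in B$,

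$$\sum_kq(k)\,e^{(A+1)|k-\beta|/\sigma}\le C\sigma\,q(\beta). \tag{4.3}$$

This also holds for $q(k)=p_\lambda(k)/(k+1)$, because then $\sigma^2q(\beta)\ge p_\lambda(\beta)$ and $\sigma^2q(k)\le p_\lambda(k)+p_\lambda(k+1)$. Since $W(k)\le W(\beta)e^{A|k-\beta|/\sigma}$, (4.1) follows.

If $\lambda=0$, the left side of (4.2) vanishes. Otherwise $q(k+1)/q(k)$ is decreasing. So (4.3) remains true with $\beta$ replaced by any $x\ge\beta$, provided the sum is restricted to $k\ge x$. The same holds for $x\le\beta$, with the sum restricted to $k\le x$. By the Cauchy–Schwarz inequality,

$$(u(k)-u(\beta))^2\le C\sigma\sum_{k\wedge\beta<x\le k\vee\beta}e^{|k-x|/\sigma}\,(Du(x-1))^2 .$$

Multiply by $(qW)(k)$, use $W(k)\le W(x)e^{A|k-x|/\sigma}$, and sum over $k$. For every $\beta\in B$ this gives

$$\sum_k(qW)(k)\,(u(k)-u(\beta))^2\le C\sigma^2\sum_{x\ge1}(qW)(x)\,(Du(x-1))^2 . \tag{4.4}$$

For general $p$, (4.1) follows one coordinate at a time. For (4.2), Jensen's inequality reduces us to $\sum_{y,\beta}\nu_\lambda(\beta)(qW)(y)(u(y)-u(\beta))^2$. Pass from $y$ to $\beta$ by changing the coordinates in the order $1,\dots,p$. The $l$th increment of $u$ does not involve $y_1,\dots,y_{l-1}$. Sum these out by (4.1), which replaces them in $qW$ by $\beta_1,\dots,\beta_{l-1}$ and absorbs the corresponding factors of $\nu_\lambda$. Then apply (4.4) in coordinate $l$. □

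### 4.2. A Majorant for the Loss

The posterior law of $\lambda_i$ has an exponential upper tail, but for its lower tail we have only the variance bound (3.1). We therefore put

$$\tau(\lambda,y)=1+\sum_j(\sigma_j-s_j(y))_+,\qquad w_i(\lambda,y)=|\lambda_i-m_i(y)|+\tau\,(s_i(y)+\tau).$$

**4.2. Lemma.** *For all $i,l,\lambda,y$, with differences taken in $y$,*

$$|D_l\log w_i|\le C/\sigma_l,\qquad E[w_i^2\mid y]\le Cs_i^2,\qquad E[\sigma_l^2w_i^2\mid y]\le Cs_l^2s_i^2 .$$

*Proof.* By (3.3), $|D_l\tau|\le C/s_l$, and so $|D_lw_i|\le C(s_i+\tau)/s_l$. Since $\sigma_l\le s_l\tau$, this is at most $C\tau(s_i+\tau)/\sigma_l$. The quantity $\tau(s_i+\tau)$ has comparable values at the two ends of an edge, and is at most $w_i$ at each. This proves the first bound.

Next, $E[\lambda_j^k\mid y]=\prod_{n<k}m_j(y+ne_j)\le\prod_{n<k}(m_j+nM)$. For $0\le t\le1/(2M)$ it follows that

$$E[e^{t\lambda_j}\mid y]\le(1-Mt)^{-m_j/M}\le\exp(m_jt+Mm_jt^2).$$

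Take $t=1/(2Ms_j)$ and use $(\sigma_j-s_j)_+\le(\lambda_j-m_j)_+/s_j$ to get $E[\tau^4\mid y]\le C$. Together with (3.1), this gives the second bound.

Finally, $E[\lambda_lw_i(\lambda,y)^2\mid y]=m_l(y)\,E[w_i(\lambda,y)^2\mid y+e_l]$. The first bound gives $w_i(\lambda,y)\le Cw_i(\lambda,y+e_l)$, so the third follows from the second. □

### 4.3. Proof of Theorem 1.2

Necessity follows from Proposition 1.1 of *J* and Theorem 1.1. Suppose then that the chain is recurrent. Let $u\in\ell^2(\pi)$ take values in $[0,1]$ and have $\mathcal E^*(u)<\infty$. Put $f(\lambda)=\nu_\lambda u$ and

$$I_i=\int\sum_y\frac{p_\lambda(y)}{y_i+1}\,w_i(\lambda,y)^2\,\big(f(\lambda)-u^{(i)}(y)\big)^2\,P(d\lambda).$$

Apply (2.4) under the posterior at $y$, with $Z=\lambda_i-m_i(y)$ and $c=u^{(i)}(y)$. Since $Z^2+V_i\le Mw_i^2$, we obtain $\Delta(f)\le8M\sum_iI_i$. Now write

$$f(\lambda)-u^{(i)}(y)=\big[\nu_\lambda u^{(i)}-u^{(i)}(y)\big]-\nu_\lambda(\chi_iD_iu),$$

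and use Lemma 4.1 with $I=\{i\}$ and $W=w_i^2$.

By (4.2) and Lemma 4.2, the bracket contributes to $I_i$ at most

$$C\sum_{l,y}\frac{\pi(x)}{x_i+1}\,s_l(x)^2s_i(x)^2\,\big(D_lu^{(i)}(y)\big)^2,\qquad x=y+e_l .$$

Lemma 3.3 bounds this by $C\mathcal E^*(u)$. By Jensen's inequality, (4.1) and Lemma 4.2, the other term contributes at most

$$C\sum_\beta\frac{\pi(\beta)}{\beta_i+1}\,s_i(\beta)^2\chi_i(\beta)^2\,(D_iu(\beta))^2\le C\mathcal E(u),$$

because $s_i^2\chi_i^2\le2m_i^2$. Thus

$$\Delta(f)\le8M\sum_iI_i\le C\,\mathcal E^*(u). \tag{4.5}$$

The integrated risk is finite. Indeed $V_i\le Mm_i$ gives

$$\int f^2\,r(\lambda,m)\,dP\le2\sum_iI_i+2M\sum_{i,y}\pi(y+e_i)\,u^{(i)}(y)^2 .$$

Here $u^{(i)}(y)^2\le u(y+e_i)^2+u(y)^21\{m_i(y)<1\}$, and $\pi(y+e_i)\le\pi(y)$ when $m_i(y)<1$.

So the functions of Proposition 3.2 yield $f_n$ satisfying the hypotheses of Lemma 2.2. Suppose that $R(\cdot,d')\le R(\cdot,d_P)$. The right side is bounded on bounded sets, so letting $\lambda_i\to0$ shows that $d_i'$ vanishes on $\{x_i=0\}$. By (2.2) and Lemma 2.2, $d'=d_P$. □

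## § 5. A Recurrent Estimator That Is Inadmissible

We now prove Theorem 1.3. In (2.3), the quadratic cost of an edge is charged only to its lower endpoint, whereas the energy ignores orientation. We build a path to infinity whose weak edges are all crossed downwards.

1°. *The prior.* Write $\xi(\lambda)=(\log(1+\lambda_1),\log(1+\lambda_2))$, and use the maximum norm in the $\xi$-plane. For $k\ge1$ let $R_k=10^k\log2$, and let $\Gamma_k$ be the polygonal arc

$$(5R_k,0)\to(5R_k,R_{k+1})\to(3R_{k+1},R_{k+1})\to(3R_{k+1},0).$$

Its corners are images of lattice points. Put $\psi(\xi)=|\xi|-10\operatorname{dist}(\xi,\bigcup_k\Gamma_k)$. Let $\psi_0$ take the values $-R_k,\ 9R_k,\ 5R_k$ at $2R_k,\ 3R_k,\ 5R_k$, be linear between consecutive such points, and be constant on $[0,2R_1]$. Both functions are Lipschitz. With $N=40$, set

$$P(d\lambda)=e^{N\psi(\xi(\lambda))}\,d\lambda+e^{N\psi_0(\xi_1(\lambda))}\,d\lambda_1\,\delta_0(d\lambda_2).$$

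For a density $\rho$ of either kind, integration by parts gives $E[\lambda_i\mid y]=y_i+1+E[\lambda_i\partial_i\log\rho\mid y]=y_i+O(1)$. The second component contributes only when $y_2=0$, and then its mean for $\lambda_2$ equals $y_2$. So $d_P(x)-x$ is bounded, and by (2.2) so is the risk.

If $T$ is gamma with shape $n+1$, then each positive or negative moment of $(1+T)/(1+n)$ is bounded uniformly in $n$. Therefore

$$\pi(y)\asymp e^{N\psi(\xi(y))}+1\{y_2=0\}\,e^{N\psi_0(\xi_1(y))}.$$

(Roshka, 2026, Lemma 2.3, uses the same comparison for normal marginals.) Call an edge from $(y_1,0)$ to $(y_1,1)$ a *rung*. Since $a_i(y)=(y_i+1)\pi(y+e_i)^2/\pi(y)$,

$$a_i(y)\asymp\begin{cases}\exp\big(N\min\{\psi,\,2\psi-\psi_0\}\big)&\text{on rungs},\\ (y_i+1)\,\pi(y)&\text{on other edges}.\end{cases} \tag{5.1}$$

2°. *Recurrence.* For $k\ge2$ write $R=R_k$ and

$$A_k=\{y:y_2\ge1,\ |\xi(y)|\le4R\}\cup\{y:y_2=0,\ \xi_1(y)\le2R\}.$$

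There are $O(e^{4R})$ edges leaving $A_k$, of three kinds.

- Edges at $|\xi|=4R$ with $y_2\ge1$. There $\psi\le-6R$.
- One edge along the axis, at $\xi_1=2R$. There $\psi=-8R$ and $\psi_0=-R$.
- Rungs with $h=|\xi_1-3R|\le R$. There $\psi\le3R-9h$ and $\psi_0\ge9R-10h$, so $2\psi-\psi_0\le-3R$.

By (5.1), $\mathcal E(1_{A_k})\le Ce^{(8-N)R}\to0$. The chain is recurrent.

3°. *Inadmissibility.* Let *block $k$* be the lattice path whose image runs along the axis from $(3R_k,0)$ to $(5R_k,0)$ and then follows $\Gamma_k$. It has $n_k\le Ce^{30R_k}$ edges. Its last edge is a rung, crossed downwards, with rate $\asymp e^{-3NR_{k+1}}$. By (5.1), all its other edges have rate at least $ce^{5NR_k}$. The blocks $k\ge k_0$ join into a self-avoiding path.

Give the $n$th edge of block $k$ the value $F=e^{4NR_k}(1+n/n_k)$. Put $\phi=-F/a$ on edges crossed in the increasing direction, $\phi=F/a$ on edges crossed in the decreasing direction, and $\phi=0$ off the path. Then $\phi$ has polynomial growth, so (2.3) applies. Off the path $U=0$. On it,

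$$U(x)=-2(F_{\rm out}-F_{\rm in})+\sum F^2/a .$$

Here $F_{\rm in}$ and $F_{\rm out}$ belong to the edges by which the path enters and leaves $x$, with $F_{\rm in}=0$ at the first site. The sum is over the path edges whose lower endpoint is $x$.

Suppose $x$ is an interior site of block $k$. The final rung is not charged to $x$, so

$$U(x)\le-ce^{(4N-30)R_k}+Ce^{3NR_k}.$$

Suppose $x$ is the first site of block $k$. The final rung of the previous block, if there is one, is charged to $x$, and

$$U(x)\le-2e^{4NR_k}+Ce^{8NR_{k-1}+3NR_k}=-2e^{4NR_k}+Ce^{3.8NR_k}.$$

Both bounds are negative when $k_0$ is large. So $\delta_i=m_i(1+\phi_i)$ has strictly smaller risk than $m$ at every $\lambda\in(0,\infty)^2$. □

## § 6. Squared Error Loss

On the face $S$, take $\omega_i(y)=\omega(y)=\prod_{j\in S}(y_j+1)^{-1}$. Then (2.1) gives the rates of the face chain. The values $d_i(1_S+y)$, $i\in S$, enter the $L_0$ risk only through the term

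$$\exp\Big(-\sum_{j\notin S}\lambda_j\Big)\prod_{j\in S}\lambda_j\;\cdot\;r(\lambda_S,m^S). \tag{6.1}$$

The new difficulty is that the coordinates are unbalanced. The bound (2.4), used directly, would multiply differences in every direction by the largest posterior variance. We avoid this by conditioning on the other means.

*Proof of Theorem 1.4.* If one face chain is transient, modify $d$ on that face by Lemma 2.1. By (6.1), the risk falls wherever it is finite. If it is nowhere finite, $d(x)=x$ dominates. This proves the first assertion.

1°. For the converse, fix $S$ and drop it from the notation. Let $\mu_i=E[\lambda_i\mid y,\lambda_{-i}]$, where $\lambda_{-i}$ lists the other coordinates. Integration by parts and (1.2) give

$$y_i+\varepsilon\le\mu_i\le y_i+1+M.$$

The same bounds hold for $m_i$. Hence $|\mu_i-m_i|\le C$, the values of $\omega\pi$ at neighbouring sites are comparable, and $a_i\asymp\omega\pi\,(y_i+1)^2$. The variances $\mu_iD_i\mu_i$ and $m_iD_im_i$ are at most $C(y_i+1)$.

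Put $W_i=(\lambda_i-y_i)^2+\sigma_i^2$. Then $|D_i\log W_i|\le1/\sigma_i$ and $E[W_i\mid y]\le C(y_i+1)$. Reweighting by $\lambda_i$, as in Lemma 4.2, gives $E[\sigma_i^2W_i\mid y]\le C(y_i+1)^2$.

2°. Let $u$ be finitely supported with values in $[0,1]$. Then $f=\nu_\lambda u$ has bounded support, so the integrated risk is finite. Let $c_i(y_i,\lambda_{-i})$ be the average of $u(y_i,\cdot)$ over $\prod_{j\ne i}B_j$. Split the covariance as

$$\operatorname{Cov}(\lambda_i,f^2\mid y)=E[(\lambda_i-\mu_i)f^2\mid y]+E[(\mu_i-m_i)f^2\mid y].$$

To the first term apply (2.4) conditionally on $\lambda_{-i}$, with $c=c_i$, and then the Cauchy–Schwarz inequality. To the second apply (2.4) with $c=u(y)$. With $q=\omega p_\lambda$, the result is

$$\Delta(f)\le C\int\sum_yq(y)\Big\{\sum_iW_i\,(f-c_i)^2+(f-u(y))^2\Big\}\,dP .$$

For the last term use (4.2) with $W=1$. For the $i$th term use Jensen's inequality and (4.1) in the coordinates $j\ne i$, followed by (4.2) in coordinate $i$ alone. Since $W_i\ge1$, we get

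$$\Delta(f)\le C\sum_{i,y}(D_iu(y))^2\int\sigma_i^2\,(qW_i)(y+e_i)\,dP\le C\,\mathcal E(u).$$

So the conclusion of Lemma 2.2 holds on each recurrent face.

3°. Suppose that $d'$ has $L_0$ risk no larger than that of $d$. The inequality extends to $[0,\infty)^p$ as in Lemma 2.2. At $\lambda=0$ it gives $d'(0)=0$. Assume inductively that $d'=d$ at all sample points whose support is a proper subset of $S$. For $\lambda$ with support $S$, the inequality reduces to

$$r(\lambda_S,\delta')+\sum_yq(y)\sum_{i\notin S}d_i'(1_S+y)^2\le r(\lambda_S,m^S),$$

where $\delta'_i(y)=d'_i(1_S+y)$ for $i\in S$. By 2°, $\delta'=m^S$, and then the middle sum vanishes. Hence $d'=d$ on every face. □

*Proof of Theorem 1.5.* Write $\lambda=\Lambda\theta$. On the face where all $x_i\ge1$, the rule comes from the prior $\Lambda^pG(d\Lambda)\,d\theta$. With $x=y+(1,\dots,1)$, its marginal is $\pi(y)=g_z/(z-1)!$. The edge $\{x,x+e_i\}$ therefore has rate

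$$\tilde b_{z+1}\,\frac{x_i^2}{z\prod_jx_j}.$$

We construct a flow by the method of random paths (Lyons and Peres, 2016). Let $Y_1,\dots,Y_p$ be independent Yule processes of unit rate, started at $1$. Let $\Theta$ be independent of them and uniform on the simplex. The process $(Y_j(\Theta_jt))_j$ traces an increasing path from $(1,\dots,1)$ to infinity. The probabilities $F_i(x)$ that it uses the edge $\{x,x+e_i\}$ form a unit flow. Substituting $v=t\Theta$,

$$\begin{aligned}F_i(x)&=E\int_0^\infty\Theta_ix_i\prod_je^{-\Theta_jt}(1-e^{-\Theta_jt})^{x_j-1}\,dt\\&\le\frac{(p-1)!\,x_i}{\prod_jx_j}\int_{(0,\infty)^p}\Big(\sum_jv_j\Big)^{1-p}\prod_jx_je^{-v_j}(1-e^{-v_j})^{x_j-1}\,dv .\end{aligned}$$

The $j$th factor of the last product is the density of the maximum of $x_j$ standard exponential variables. So the integral is at most $ET_z^{1-p}$, where $T_z$ is the maximum of $z\ge p$ such variables. From

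$$\Pr(T_z\le t)=(1-e^{-t})^z\le t^p\exp\{-(z-p)e^{-t}\},$$

splitting at $t=\frac12\log z$ gives $ET_z^{1-p}\le C(1+\log z)^{1-p}$. Also, summing over $x$ with $\sum x_j=z$,

$$\sum_x\frac z{\prod_jx_j}=\sum_i\sum_x\prod_{j\ne i}\frac1{x_j}\le p\,(1+\log z)^{p-1}.$$

The energy of the flow is thus at most $C\sum_z1/\{\tilde b_{z+1}(1+\log z)^{p-1}\}$. If this converges, the face chain is transient, and the rule is inadmissible by Lemma 2.1 and (6.1). □

For $d(x)=x$ we have $\tilde b_z=z-1$, and Theorem 1.5 recovers Peng's (1975) inadmissibility result for $p\ge3$.

## § 7. Applications

We return to $L_{-1}$. The admissibility tests in § 6 of *J* use Assumption A only to pass from recurrence to admissibility, so for rules satisfying (1.1) they hold under Assumption B. Here are three ways to verify it.

**7.1. Proposition.** *The estimator $d_P$ satisfies Assumption B in each of these cases.*

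(i) *Assumption A holds.*

(ii) *The risk is bounded and b) holds.*

(iii) *In the coordinates $t_i=\sqrt{\lambda_i}$, the prior has a log-concave density on a convex subset of $[0,\infty)^p$.*

*Proof.* By monotonicity, b) gives $m_i\ge\varepsilon>0$ everywhere. So in (i) and (ii) it suffices to bound $D_im_i$. In (i) this bound is assumed.

(ii) Fix $y$ and let $I=\{j:y_j\ge9\}$. For $j\in I$ put $\ell_j(y)=E[\log\lambda_j\mid y]$. Jensen's inequality gives

$$\log m_j(y-e_j)\le\ell_j(y)\le\log m_j(y). \tag{7.1}$$

Let $\eta_j=\pm1$ be the sign of $\ell_j(y)-\log y_j$. Consider the sites $y'$ that agree with $y$ off $I$ and satisfy $\sqrt{y_j}\le\eta_j(y_j'-y_j)\le2\sqrt{y_j}$ on $I$. Under $\lambda_j=y_j\vee1$, this set has probability at least $c>0$. Both $R(\lambda,d_P)$ and $r(\lambda,m)$ are bounded. So at one such site, $m_j(y'-e_j)$ and $m_j(y')$ equal $y_j+O(\sqrt{y_j})$ for all $j\in I$. Since $m_j\ge\varepsilon$, (7.1) gives $\ell_j(y')=\log y_j+O(y_j^{-1/2})$.

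The vector $(\ell_j)_{j\in I}$ is the gradient of the convex function $y_I\mapsto\log\int e^{-\Lambda}\lambda^ydP$. Hence

$$\sum_{j\in I}\sqrt{y_j}\,|\ell_j(y)-\log y_j|\le\sum_{j\in I}(\ell_j(y')-\log y_j)(y_j'-y_j)\le C .$$

By (7.1) again, $\log(m_j(y)/y_j)=O(y_j^{-1/2})$ whenever $y_j\ge9$.

For $y_j\ge16$ and $k=\lfloor\sqrt{y_j}\rfloor$, multiplying $k$ of these estimates gives $E[(\lambda_j/y_j)^{\pm k}\mid y]\le C$. As $\binom k2(t-1)^2\le t^k+t^{-k}$ for $t>0$, we get $m_jD_jm_j=V_j\le Cy_j\le Cm_j$. For $y_j<16$, monotonicity bounds $m_j(y+e_j)$.

(iii) The posterior density of $t$ is $\exp(-\sum t_j^2)$ times a log-concave function. For such a law, the inequality of Brascamp and Lieb (1976) states that $\operatorname{Var}g\le\frac12E|\nabla g|^2$. Taking $g=t_i^2$ gives $V_i\le2m_i$. Log-concavity also gives $Et_i^4\le C(Et_i^2)^2$ with a universal constant (Borell, 1974), so $V_i\le Cm_i^2$. Together these are (3.1). □

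Case (iii) includes order restrictions on the means. It also includes the uniform density on $\{t_1^2+t_2^2\le1\}\times[0,\infty)$. For that prior b) fails, because $m_1(y)\to0$ as $y_2\to\infty$.

*7.2. Example.* Take a graph on $\{1,\dots,p\}$ with $k$ connected components, and the smoothing prior

$$\exp\Big\{-\sum_{i\sim j}(t_i-t_j)^2\Big\}\,dt,\qquad t_i=\sqrt{\lambda_i}\ge0 .$$

*Then $d_P$ is admissible if and only if $k\le2$.*

Suppose first that the graph has an edge, say $1\sim2$. Given $y_1=0$ and the other $t_j$, the variable $t_1$ is a normal variable with mean at least $t_2/p$, conditioned to be positive. So $m_1(ne_2)\ge m_2(ne_2)/p^2\to\infty$. Thus a) fails, and $r(\lambda,m)$ is unbounded along the $\lambda_2$-axis. Assumption B nevertheless holds, by (iii).

Let $k\le2$, so that $P\{\Lambda\le n\}=O(n)$. The total rate $\bar a(z)$ of the edges between levels $\sum x_i=z-1$ and $\sum x_i=z$ is at most $\int\Lambda\,e^{-\Lambda}\Lambda^z/z!\,dP$. Hence $\sum_{z\le n}\bar a(z)=O(n^2)$, and the Cauchy–Schwarz inequality on dyadic blocks gives $\sum1/\bar a(z)=\infty$. The chain is recurrent by the Nash-Williams test (*J*, § 6), and Theorem 1.2 applies.

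Let $k\ge3$, and suppose the chain were recurrent, with $u_n$ as in § 2. Put $H_n(t)=E_\lambda u_n(X)$. When $t_i\ge1$,

$$(\partial H_n/\partial t_i)^2=4\lambda_i\,(E_\lambda D_iu_n)^2\le8\lambda_i^2\,E_\lambda\frac{(D_iu_n(X))^2}{X_i+1}.$$

By (3.1), it follows that $\int_{[1,\infty)^p}|\nabla H_n|^2\,dP\le8(1+M)\,\mathcal E(u_n)\to0$.

Let $\mathcal C$ be the $k$-dimensional orthant of nonnegative vectors that are constant on each component. The prior density is bounded below on $[1,2]^p+\mathcal C$. On each translate of $\mathcal C$ in this set, $H_n$ vanishes at infinity and tends to $1$ locally uniformly. Since $k\ge3$, its Dirichlet integral there stays bounded away from zero. Integrating over the translates gives a contradiction. So the chain is transient, and Theorem 1.1 applies.
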